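# Learning Markov Chains in Wasserstein Distance: The Curse of Dimensionality Returns Below Lipschitz Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent trajectories are needed to learn the joint law of a Markov chain of length $T$ on $[0,1]^d$ in Wasserstein distance. For Lipschitz transition kernels the rate exponent is known to stay bounded as $T$ grows, whereas without continuity the Markov property gives no gain. For $d\ge2$, we determine the sample complexity for every concave modulus of continuity in between, up to logarithmic factors in the accuracy. For $\alpha$-Hölder kernels with $\alpha<1$, the minimax rate is $n^{-1/D}$ with an explicit exponent $D=d\,(T-\alpha\log_{1/\alpha}T+O(1))$. For long chains this holds up to constants in every dimension $d\ge1$. Thus any loss in the Hölder exponent brings back almost the full curse of dimensionality. An optimal estimator keeps most of each observed trajectory and resamples only its last $O(\log T)$ steps.

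## 1 Introduction

Autoregressive generators and learned simulators produce a trajectory $(X_1,\dots,X_T)$ by drawing each $X_t\in[0,1]^d$ conditionally on the previous $q$ states. The statistical case for this design is that each conditional law involves only $d(q+1)$ coordinates. One therefore hopes to learn the joint law much faster than at the rate $n^{-1/(dT)}$ of the empirical measure.

For the Wasserstein loss, Bartl & Eckstein (2025) showed that this hope depends on regularity. If the transition kernels are arbitrary, the minimax rate remains $n^{-1/(dT)}$. If they are Lipschitz in the conditioning variable, the rate $n^{-1/(\max\{d,2\}+dq)}$ is attainable up to a logarithm. This leaves open how much regularity is needed, and what the rate is between the two cases.

Results for a single transition point to a gradual change. For $d\ge3$, one $\alpha$-Hölder kernel can be learned at the rate $n^{-1/(d+dq/\alpha)}$, see Park et al. (2026). We show that the joint law behaves differently. For instance, a scalar first-order chain of length $100$ can be learned with error $O(n^{-1/3})$ if its kernels are Lipschitz. If they are $\frac12$-Hölder, the minimax rate is $n^{-1/97}$.

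**Contributions.**

- We give a formula for the sample complexity under an arbitrary concave modulus $\omega$, for every length, every order and every $d\ge2$ (Theorem 2). The exponent stays bounded in $T$ if and only if $\omega(r)=r^{1-o(1)}$ (Corollary 3).
- We compute the minimax exponent for Hölder kernels. For long chains, the bounds match up to constants for all $d\ge1$ (Theorem 4).
- For Bayesian networks with Hölder kernels, we show that the exponent is bounded exactly when both in-degree and depth are bounded (Corollary 6).

**Related work.** The closest results are those of Bartl & Eckstein (2025) and the earlier bound of Backhoff et al. (2022, Theorem 6.1) for chains with Lipschitz kernels. Both estimate each kernel by pooling observations over cells. We use this construction for the last steps of the chain, with a different cell size at each step. We are not aware of earlier minimax rates for the joint law under intermediate moduli. For graphical models with smooth densities, rates governed by a local dimension appear in Vandermeulen et al. (2024). Our models need not have densities.

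Hagemann et al. (2024, proof of Theorem 2) compare conditional and joint errors by showing that regular conditional laws give a Hölder continuous dual witness. Lemma 1 is a multi-step form of this argument, and its Lipschitz case is the compounding bound familiar from Asadi et al. (2018). Continuity of the witness alone gives a suboptimal rate here, so we prove a finer decomposition. It starts from the usual dyadic approximation, see Dudley (1969) and Weed & Bach (2019). Hiding information in low-order digits is a classical device. Our lower bound quantifies how much of it a regular chain can make visible again.

**Outline of the paper.** Section 2 introduces the model. Section 3 states the rates and describes the estimator. Section 4 gives examples and treats general graphs, and Section 5 concludes. All proofs are in the appendix.

## 2 Regular Chains and Witness Functions

Let $\mathcal X=[0,1]^d$ and $1\le q<T$. All products of $\mathcal X$ carry the maximum norm $|\cdot|$, and $W$ is the corresponding Wasserstein-1 distance. By Kantorovich duality, laws on $\mathcal X^T$ satisfy
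$$W(\mu,\nu)=\sup_{f\in\mathcal F}\int f\,\mathrm d(\mu-\nu),$$
where $\mathcal F$ is the set of 1-Lipschitz functions with $f(0)=0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega$ is subadditive, $\omega(r)/r$ is nonincreasing, and $\omega(r)\ge r$ on $[0,1]$. The main example is $\omega(r)=\min\{1,Lr^\alpha\}$ with $L\ge1$.

Set $P(t)=\{j\ge1: t-q\le j<t\}$. Let $\mathcal M(\omega)$ consist of all laws $\mu=K_1\otimes\dots\otimes K_T$ on $\mathcal X^T$ such that $K_1$ is arbitrary and, for $t\ge2$,
$$W\big(K_t(\cdot|x),K_t(\cdot|x')\big)\le\omega\big(|x_{P(t)}-x'_{P(t)}|\big),\qquad x,x'\in\mathcal X^{t-1}.\tag{1}$$
Given independent trajectories $X^1,\dots,X^n\sim\mu$, the minimax risk is
$$R_n=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal M(\omega)}\mathbb E\,W(\hat\mu,\mu).$$

For $f\in\mathcal F$, define the *witness functions* $f_k\colon\mathcal X^k\to\mathbb R$ by
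$$f_T=f,\qquad f_{k-1}(x)=\int f_k(x,y)\,K_k(\mathrm dy|x).$$
We write $\omega^{\circ m}$ for the $m$-fold composition of $\omega$.

**Lemma 1.** *With $m=T-k$, we have $|f_k(x)-f_k(x')|\le2^m\omega^{\circ m}(|x-x'|)$.*

## 3 Minimax Rates for Regular Chains

### 3.1 Arbitrary Moduli of Continuity

Fix an accuracy $\varepsilon\in\{\frac12,\frac14,\frac18,\dots\}$ and define
$$\Lambda=\frac{\omega(\varepsilon)}{\varepsilon},\qquad r_0=\varepsilon,\qquad\omega(r_{j+1})=r_j .$$
The numbers $r_j$ are unique, because $\omega$ is strictly increasing where it is below $1$. One transition can magnify a difference of size $\varepsilon$ by the factor $\Lambda$, and $j$ transitions can magnify a difference of size $r_j$ to $\varepsilon$. Put
$$N_k(\varepsilon)=\Big(\frac{\Lambda^{T-k}}{\varepsilon}\,\min\big\{\varepsilon^{-(k-1)},\,r_{T-k+1}^{-q}\big\}\Big)^d,\qquad N(\varepsilon)=\max_{1\le k\le T}N_k(\varepsilon).\tag{2}$$
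Informally, the first factor counts the values of $X_k$ that can be told apart by observing the trajectory from time $k$ on at accuracy $\varepsilon$. The minimum counts the histories that are both distinguishable at this accuracy and able to influence the kernel $K_k$.

**Theorem 2.** *There are $c,C>0$, depending only on $d$ and $T$, such that the following holds for every modulus $\omega$ and every $\varepsilon$ as above.*

*(i) If $n\le c\,N(\varepsilon)$, then $R_n\ge c\,\varepsilon$.*

*(ii) If $d\ge2$ and $n\ge N(\varepsilon)$, then $R_n\le C\varepsilon\,(\log_2(2/\varepsilon))^C$. For $d=1$ the same bound holds if $n\ge N(\varepsilon)/\varepsilon$.*

The chains in the lower bound have the form $X_t=\varphi_t(X_{P(t)},\eta_t)$ with independent noises $\eta_t$, where every map $\varphi_t(\cdot,\eta)$ has modulus $\omega$. Hence the theorem is unchanged if (1) is imposed in any Wasserstein-$p$ distance, $1\le p\le\infty$.

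Let $n_T(\varepsilon)$ be the least $n$ with $R_n\le\varepsilon$.

**Corollary 3.** *Fix $d$, $q$ and $\omega$. Then*
$$\sup_{T>q}\ \limsup_{\varepsilon\to0}\frac{\log n_T(\varepsilon)}{\log(1/\varepsilon)}<\infty\quad\Longleftrightarrow\quad\lim_{r\to0}\frac{\log\omega(r)}{\log r}=1 .$$

### 3.2 Hölder Kernels

Let $\omega(r)=\min\{1,Lr^\alpha\}$ with $0<\alpha<1$ and $L\ge1$. Define
$$D_m=d\Big(1+(1-\alpha)m+\min\{T-1-m,\ q\alpha^{-(m+1)}\}\Big),\qquad D=\max_{0\le m<T}D_m,\tag{3}$$
and let $m_*$ be the least integer $m\ge0$ with $T-1-m\le q\alpha^{-(m+1)}$.

**Theorem 4.** *For $n\ge2$, with constants depending only on $\alpha,L,d,T$, the following holds.*

*(i) $R_n\ge c\,n^{-1/D}$.*

*(ii) If $d\ge2$, then $R_n\le C\,n^{-1/D}(\log_2 n)^C$.*

*(iii) If $d\ge1$ and $m_*>1+\frac1{d(1-\alpha)}$, then $R_n\le C\,n^{-1/D}$.*

*Moreover,*
$$d(T-\alpha m_*)\le D\le d(T-\alpha m_*+\alpha),\qquad m_*<\log_{1/\alpha}(T/q),$$
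*and $m_*=\log_{1/\alpha}T+O(1)$ for fixed $\alpha$ and $q$. In particular, (iii) applies to all sufficiently long chains.*

Thus $D/(dT)\to1$ as $T\to\infty$, for every $\alpha<1$. The Markov property removes only about $\alpha d\log_{1/\alpha}T$ of the $dT$ ambient dimensions.

### 3.3 An Optimal Estimator

Fix $\varepsilon$ and a time $k_0\in\{1,\dots,T\}$. For $k>k_0$, let $\delta_k$ be the largest power of $\frac12$ not exceeding $r_{T-k+1}$. The *cells at time $k$* are the dyadic cubes of side $\delta_k$ in $\mathcal X^{P(k)}$. The estimator is built in three steps.

1. Let $\hat\mu_{k_0}$ be the empirical law of the prefixes $(X^i_1,\dots,X^i_{k_0})$.
2. For $k>k_0$, let $\hat K_k(\cdot|x)$ be the empirical law of those $X_k^i$ for which $X^i_{P(k)}$ lies in the cell of $x_{P(k)}$.
3. Set $\hat\mu_k=\hat\mu_{k-1}\otimes\hat K_k$ and $\hat\mu=\hat\mu_T$.

Empty cells are never visited, as the proof will show. For Hölder kernels we take $k_0=T-m_*$.

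To analyze $\hat\mu$, we must know how a sampling error at time $k$ affects the whole trajectory. For $1\le\ell\le k$, define
$$\Gamma_{k,\ell}(n)=\sup\ \mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(f_k(U^i)-\mathbb Ef_k(U^i)\big)\Big|.$$
The outer supremum runs over all kernels satisfying (1) and all independent $U^1,\dots,U^n\in\mathcal X^k$ whose first $k-\ell$ components equal a common deterministic value.

**Proposition 5.** *Let $m=T-k$.*

*(i) For every modulus and every $\varepsilon\in\{\frac12,\frac14,\dots\}$, with $C=C(d,T)$,*
$$\Gamma_{k,\ell}(n)\le C\varepsilon\,(\log_2(2/\varepsilon))^C\Big(1+\sqrt{\Lambda^{dm}\varepsilon^{-\max\{d\ell,2\}}/n}\Big).$$

*(ii) Let $\omega(r)=\min\{1,Lr^\alpha\}$. If $E\ge d(\ell+(1-\alpha)m)$ and $E>d+1$, then $\Gamma_{k,\ell}(n)\le Cn^{-1/E}$ with $C=C(\alpha,L,d,T,E)$.*

This is the main step in the upper bounds. For Hölder kernels and $\ell=1$, Lemma 1 only says that $f_k$ is $\alpha^m$-Hölder, which corresponds to an effective dimension $d\alpha^{-m}$. Proposition 5 replaces this exponential growth in $m$ by linear growth.

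## 4 Examples and General Graphs

**First-order chains.** The table lists the minimax exponent divided by $d$, for $q=1$ and $d\ge2$.

| Kernels | $T=5$ | $T=10$ | $T=100$ | $T=1000$ |
|---|---|---|---|---|
| Lipschitz | 2 | 2 | 2 | 2 |
| $\frac34$-Hölder | 3.5 | 6.25 | 88.75 | 982.75 |
| $\frac12$-Hölder | 4.5 | 9 | 97 | 995.5 |
| arbitrary | 5 | 10 | 100 | 1000 |

For $d=q=1$ and $\alpha=\frac12$, Theorem 4(iii) applies whenever $T\ge21$. This gives the rate $n^{-1/97}$ quoted in the introduction.

**Bayesian networks.** Let $G$ be a directed acyclic graph with maximal in-degree $\Delta\ge1$, whose longest directed path has $H$ nodes. Let $R_n(G)$ be the minimax risk over networks on $G$ with $\mathcal X$-valued nodes satisfying (1). Here $P(t)$ is the parent set of $t$, and $\omega(r)=\min\{1,Lr^\alpha\}$ with $\alpha<1$.

**Corollary 6.** *Let $D(H)$ be the exponent (3) for $T=H$ and $q=1$, and set*
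$$D_-=\max\{d(\Delta+1),D(H)\},\qquad D_+=2+d(\Delta+1)\alpha^{1-H}.$$
*Then $c\,n^{-1/D_-}\le R_n(G)\le C\,n^{-1/D_+}\sqrt{\log n}$ for $n\ge2$, with constants independent of $n$. Hence a family of graphs has a bounded minimax exponent if and only if both $\Delta$ and $H$ are bounded on it.*

## 5 Conclusion

We determined the Wasserstein sample complexity of Markov chains under an arbitrary modulus of continuity. Lipschitz regularity, up to subpolynomial factors, is the exact threshold for an exponent that stays bounded with the length. For Hölder kernels below this threshold, each transition can still be learned at a low-dimensional rate, but the trajectory law is almost as hard to learn as an arbitrary distribution.

**Limitations.** Outside the range of Theorem 4(iii), the bounds differ by logarithmic factors, and for $d=1$ also by a factor $1/\varepsilon$ in the sample size. We did not optimize the dependence of the constants on $T$. The hard instances are discrete and time-inhomogeneous, so further assumptions such as bounded densities may allow faster rates. For general graphs, we do not determine the exact exponent.

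## A Supplement to Sections 2 and 3

Dyadic cubes are half-open, except on the upper faces of the unit cube, so the cubes of a given side form a partition. We write $c_h(x)$ for the center of the cube of side $h$ containing $x$. We use that optimal couplings can be chosen measurably when the marginals depend measurably on a parameter (Villani, 2009, Corollary 5.22).

### A.1 Proof of Lemma 1

The claim holds for $k=T$. Assume it for $k$. Let $x,x'\in\mathcal X^{k-1}$ and $r=|x-x'|$, and let $(Y,Y')$ be an optimal coupling of $K_k(\cdot|x)$ and $K_k(\cdot|x')$. Since $\omega^{\circ m}$ is concave and nondecreasing, Jensen's inequality and $r\le\omega(r)$ give
$$|f_{k-1}(x)-f_{k-1}(x')|\le2^m\big(\omega^{\circ m}(r)+\mathbb E\,\omega^{\circ m}(|Y-Y'|)\big)\le2^{m+1}\omega^{\circ(m+1)}(r).\qquad\square$$

### A.2 Proof of Proposition 5

Let $\mathcal S=\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$ and $s=|\mathcal S|=\log_2(2/\varepsilon)$. We first expand all witness functions in one family that does not depend on $f$.

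**Lemma 7.** *Let $m=T-k$, $A=(2s)^m$ and $B=(4s\Lambda)^{dm}$. For each dyadic cube $Q\subset\mathcal X^k$ of side $h\in\mathcal S$, there is a finite family $\mathcal G_k(Q)$ of nonnegative Borel functions vanishing outside $Q$ such that*
$$\sum_{g\in\mathcal G_k(Q)}g\le Ah,\qquad\sum_{g\in\mathcal G_k(Q)}\|g\|_\infty\le ABh.\tag{4}$$
*For every $f\in\mathcal F$, there are coefficients $a_g\in[-1,1]$ with $\|f_k-\sum_Q\sum_{g\in\mathcal G_k(Q)}a_gg\|_\infty\le A\varepsilon$.*

*Proof.* 1. For $k=T$, take $\mathcal G_T(Q)=\{h1_Q\}$. Indeed, $|f(x)-f(c_\varepsilon(x))|\le\varepsilon$ and
$$f(c_\varepsilon(x))=f(c_1(x))+\sum_{h\in\mathcal S,\,h<1}\big(f(c_h(x))-f(c_{2h}(x))\big).\tag{5}$$
The term of scale $h$ is constant on cubes of side $h$ and bounded by $h$. Now assume the lemma for $k$, with constants $A$ and $B$. We prove it for $k-1$.

2. For $x\in\mathcal X^{k-1}$, construct $Y\sim K_k(\cdot|x)$ and $Z_b\sim K_k(\cdot|c_b(x))$, $b\in\mathcal S$, on one probability space. To do so, put $Z_{\varepsilon/2}=Y$ and glue optimal couplings of the consecutive pairs $(Z_b,Z_{2b})$. For $b\ge\varepsilon$, choose the coupling of $(Z_b,Z_{2b})$ to depend only on the cube of side $b$ containing $x$. We write $\mathbb E_x$ and $\mathbb P_x$ for this construction. For dyadic $b\in[\varepsilon/2,1/2]$, the increments $\xi_b=|Z_b-Z_{2b}|$ satisfy
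$$\mathbb E_x\xi_b\le\omega(2b)\le2\Lambda b.$$

For $h\in\mathcal S$, let $\beta_h$ be the smallest dyadic $b\in[\varepsilon/2,h)$ with $\xi_b>\Lambda h$, and let $\beta_h=h$ if there is none. Put $F_{h,b}=\{\xi_b>\Lambda h\}$ for $b<h$, and let $F_{h,h}$ be the sure event. Then
$$\mathbb P_x(F_{h,b})\le\frac{2b}h,\qquad\{\beta_h=b\}\subset F_{h,b}\cap\{|Y-Z_b|\le s\Lambda h\}.\tag{6}$$
The first statement is Markov's inequality. For the second, note that at most $s$ increments lie between $Y$ and $Z_b$, and each is at most $\Lambda h$ when $\beta_h=b$.

3. Consider $g\in\mathcal G_k(Q\times V)$, where $Q\subset\mathcal X^{k-1}$ and $V\subset\mathcal X$ have side $h$. For every dyadic cube $Q'\subset Q$ of side $b\in\mathcal S$, put the function
$$g'(x)=1_{Q'}(x)\,\mathbb E_x\big[g(x,Y)1_{\{\beta_h=b\}}\big]$$
into $\mathcal G_{k-1}(Q')$, with coefficient $a_{g'}=a_g$. The functions obtained from $g$ add up to $\mathbb E_xg(x,Y)$, except for the remainder $\mathbb E_x[g(x,Y)1_{\{\beta_h=\varepsilon/2\}}]$. By (4) and (6), all remainders together are at most
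$$\sum_{h\in\mathcal S}Ah\cdot\frac{\varepsilon}{h}=sA\varepsilon.$$
So $f_{k-1}$ is approximated within $(s+1)A\varepsilon\le2sA\varepsilon$.

4. Fix $Q'$ of side $b$. For each $h\ge b$, exactly one cube $Q$ of side $h$ contains it. By (4) and (6),
$$\sum_{g'\in\mathcal G_{k-1}(Q')}g'(x)\le\sum_{h\ge b}Ah\,\mathbb P_x(F_{h,b})\le2sAb .$$
For $g'$ obtained from $g\in\mathcal G_k(Q\times V)$ and $x\in Q'$, (6) also gives
$$g'(x)\le\|g\|_\infty\,\mathbb P_x\big(F_{h,b}\cap\{\operatorname{dist}(Z_b,V)\le s\Lambda h\}\big).$$
This probability is the same for all $x\in Q'$, so the right-hand side bounds $\|g'\|_\infty$. A point is within distance $s\Lambda h$ of at most $(2s\Lambda+2)^d\le(4s\Lambda)^d$ cubes $V$ of side $h$. Summing over $g$, $V$ and $h$ yields
$$\sum_{g'\in\mathcal G_{k-1}(Q')}\|g'\|_\infty\le\sum_{h\ge b}ABh\,(4s\Lambda)^d\,\frac{2b}h\le(2sA)\,(4s\Lambda)^dB\,b.$$
This completes the induction. $\square$

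**Proof of Proposition 5(i).** Let $\rho$ be the average of the laws of the $U^i$. For bounded $g\ge0$, bounding the variance gives
$$\mathbb E\Big|\frac1n\sum_i\big(g(U^i)-\mathbb Eg(U^i)\big)\Big|\le\Big(\frac{\|g\|_\infty\int g\,\mathrm d\rho}{n}\Big)^{1/2}.\tag{7}$$
Only $h^{-d\ell}$ cubes of side $h$ are compatible with the common prefix of the $U^i$. By (4), the functions attached to them satisfy $\sum\|g\|_\infty\le ABh^{1-d\ell}$ and $\sum\int g\,\mathrm d\rho\le Ah$. Lemma 7, (7) and the Cauchy–Schwarz inequality give
$$\Gamma_{k,\ell}(n)\le2A\varepsilon+A\sum_{h\in\mathcal S}\big(Bh^{2-d\ell}/n\big)^{1/2}.$$
The claim follows from $h^{2-d\ell}\le\varepsilon^{2-\max\{d\ell,2\}}$. $\square$

**Proof of Proposition 5(ii).** 1. Put $\eta=n^{-1/E}$. For a cube $Q\subset\mathcal X^T$, let $p(Q|x)$ be the probability that the chain started from the prefix $x\in\mathcal X^k$ has its trajectory in $Q$. Apply (5) down to the smallest dyadic scale that is at least $\eta$. It shows that $f_k$ is within $2\eta$ of
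$$\sum_{\text{dyadic }h\in[\eta,1]}\ \sum_{Q\text{ of side }h}a_Q\,h\,p(Q|\cdot),\qquad|a_Q|\le1.$$

2. Fix $h$. At each time $t>k$, draw $(X_t,Z_t)$ from an optimal coupling of $K_t(\cdot|X_{<t})$ and $K_t(\cdot|c_h(X_{<t}))$. Let $J_t$ be the least integer $j\ge0$ with $|X_t-Z_t|\le2^jLh^\alpha$. Given the past, $J_t=j$ has probability at most $2^{1-j}$ by Markov's inequality.

For $\mathbf j=(j_t)_{t>k}\in\mathbb N_0^m$, put $\lambda=2^{-\sum_tj_t}$. Let $p_{\mathbf j}(Q|x)$ be the probability that the trajectory lies in $Q=Q_1\times\dots\times Q_T$ and that $J_t=j_t$ for all $t>k$. Successive conditioning gives $\sum_Qp_{\mathbf j}(Q|x)\le2^m\lambda$ and
$$p_{\mathbf j}(Q|x)\le w_{\mathbf j}(Q):=\prod_{t>k}K_t\Big(\{z:\operatorname{dist}(z,Q_t)\le2^{j_t}Lh^\alpha\}\ \Big|\ \text{center of }Q_1\times\dots\times Q_{t-1}\Big).$$
Summing the $t$-th factor over $Q_t$ gives at most $(4L2^{j_t}h^{\alpha-1})^d$. We sum over $Q_T,\dots,Q_{k+1}$ in this order, and then over the $h^{-d\ell}$ choices of $Q_1,\dots,Q_k$ compatible with the common prefix. This yields
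$$\sum_Qw_{\mathbf j}(Q)\le Ch^{-E}\lambda^{-d}.$$

3. Apply (7) to the functions $p_{\mathbf j}(Q|\cdot)$ and use Cauchy–Schwarz over $Q$. Alternatively, bound their total deviation by twice their total mass. Together,
$$\Gamma_{k,\ell}(n)\le4\eta+C\sum_h\sum_{\mathbf j}h\min\Big\{\lambda,\ \big(h^{-E}\lambda^{1-d}/n\big)^{1/2}\Big\}.$$
Put $y=\eta/h\le1$, $z=\lambda/y$ and $\gamma=(E-d-1)/2>0$. The summand equals
$$\eta\min\{z,\ y^\gamma z^{(1-d)/2}\}\le\eta\,y^{\gamma/(d+1)}\min\{1,z^{1/2}\}.$$
For $z\ge1$, this inequality follows from the second entry of the minimum. For $z<1$, it follows from the geometric mean of the two entries with weights $\frac d{d+1}$ and $\frac1{d+1}$.

Finally, $\sum_{\mathbf j}\min\{1,z^{1/2}\}\le C(1+\log(1/y))^m$. The sum of $y^{\gamma/(d+1)}(1+\log(1/y))^m$ over dyadic $h\ge\eta$ is bounded uniformly in $\eta$. Hence $\Gamma_{k,\ell}(n)\le C\eta$. $\square$

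### A.3 Proof of Theorem 2(ii)

1. For a cell $I$ at time $k>k_0$, let $n_I$ be the number of $i$ with $X^i_{P(k)}\in I$. We claim that
$$\hat\mu_{k-1}(x_{P(k)}\in I)=n_I/n.\tag{8}$$
This is clear for $k=k_0+1$. If it holds for $k$, then under $\hat\mu_k$ the pair formed by the cell of $x_{P(k)}$ and the value $x_k$ has its empirical law. Since $P(k+1)\subset P(k)\cup\{k\}$ and $\delta_{k+1}\ge\delta_k$, the cell of $x_{P(k+1)}$ is a function of this pair. So (8) holds for $k+1$.

2. Let $\mu_{k_0}$ be the law of the first $k_0$ states. For $f\in\mathcal F$, telescoping gives
$$\int f\,\mathrm d(\hat\mu-\mu)=\int f_{k_0}\,\mathrm d(\hat\mu_{k_0}-\mu_{k_0})+\sum_{k>k_0}\iint f_k(x,y)\,(\hat K_k-K_k)(\mathrm dy|x)\,\hat\mu_{k-1}(\mathrm dx).$$
The expected supremum of the first term is at most $\Gamma_{k_0,k_0}(n)$.

For the $k$-th summand, put $m=T-k$ and condition on the first $k-1$ states of all observed trajectories. This fixes $\hat\mu_{k-1}$ and the counts $n_I$, while the $X_k^i$ are independent with laws $K_k(\cdot|X^i_{<k})$. If $x_{P(k)}$ and $X^i_{P(k)}$ lie in the same cell $I$, then Lemma 1 and Jensen's inequality give
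$$\Big|\int f_k(x,y)\big(K_k(\mathrm dy|X^i_{<k})-K_k(\mathrm dy|x)\big)\Big|\le2^m\omega^{\circ(m+1)}(\delta_k)\le2^m\varepsilon .$$
What remains is a centered average over the $n_I$ points $U^i=(x,X_k^i)$. Its expected supremum is at most $\Gamma_{k,1}(n_I)$. With (8), we obtain
$$\mathbb E\,W(\hat\mu,\mu)\le\Gamma_{k_0,k_0}(n)+\sum_{k>k_0}\Big(2^T\varepsilon+\mathbb E\sum_{I:\,n_I>0}\frac{n_I}n\,\Gamma_{k,1}(n_I)\Big).\tag{9}$$
There are at most $(2/r_{T-k+1})^{dq}$ cells at time $k$, so Cauchy–Schwarz gives
$$\sum_{I:\,n_I>0}\frac{n_I}n\,n_I^{-1/2}\le\big((2/r_{T-k+1})^{dq}/n\big)^{1/2}.\tag{10}$$

3. Choose $k_0$ as the largest $k\le T$ with $\varepsilon^{-(k-1)}\le r_{T-k+1}^{-q}$. Then
$$N_{k_0}=\Lambda^{d(T-k_0)}\varepsilon^{-dk_0},\qquad N_k=\Lambda^{d(T-k)}\varepsilon^{-d}\,r_{T-k+1}^{-dq}\quad\text{for }k>k_0.$$
For $d\ge2$, inserting Proposition 5(i) and (10) into (9) gives
$$\mathbb E\,W(\hat\mu,\mu)\le C\varepsilon s^C\big(1+\sqrt{N(\varepsilon)/n}\big).$$
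For $d=1$, the same computation holds with $N(\varepsilon)/\varepsilon$ in place of $N(\varepsilon)$. $\square$

### A.4 Proof of Theorem 2(i)

We construct a chain that stores its past in low-order digits, computes an unknown bit from them at time $k$, and magnifies this bit until it is visible at time $T$.

A *slot* is an interval $(v,w)\subset(0,1)$. If $v>0$, it stores a *digit* $j\in\{0,\dots,M-1\}$, where
$$M=\big\lfloor(1+w/v)/2\big\rfloor\ge w/(4v),$$
and its *content* is $jv$. If $v=0$, it stores a bit $j$, and its content is $jw/2$. In both cases the content lies in $[0,(w-v)/2]$.

A *register* is a finite family of disjoint slots. Its value is the sum of their contents and lies in $[0,\frac12]$. Copying a digit or bit from $(v,w)$ to $(\theta v,\theta w)$ multiplies its content by $\theta$. We call the copy *admissible* if $\theta w\le\omega(w)$.

**Lemma 8.** *Let $x,x'$ be two values of a register, and let $y,y'$ be the corresponding contents of one slot. Then $|y-y'|\le2|x-x'|$. For an admissible copy of this slot, $\theta|y-y'|\le2\omega(|x-x'|)$.*

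*Proof.* Let $(v_0,w_0)$ be the highest slot whose contents differ, and let $e>0$ be the absolute difference. If $v_0=0$, no other slot differs and the first claim is clear. Otherwise $e\ge v_0$, while the differences in all lower slots add up to at most $v_0/2$. Thus $|x-x'|\ge e/2$, and no slot differs by more than $e$. This proves the first claim.

Since $|y-y'|\le w$ and $\omega(r)/r$ is nonincreasing,
$$\theta|y-y'|\le\frac{\omega(w)}w|y-y'|\le\omega(|y-y'|)\le2\omega(|x-x'|).\qquad\square$$

**Proof of Theorem 2(i).** Fix $k$ with $N_k(\varepsilon)=N(\varepsilon)$ and put $m=T-k$. Each of the $d$ coordinates of each $X_t$ will be a register. We describe one coordinate. The others have the same layout and independent digits. New digits are always uniform and independent, and empty slots are dropped.

1. *Times before $k$.* Every $X_t$ with $t\in P(k)$ receives a new digit in the slot $(\varepsilon,1)$. If $k-1>q$, we add further digits as follows. Put
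$$a=\log(1/\varepsilon),\qquad b=\log(\varepsilon/r_{m+1}),\qquad\Theta=\min\{(k-1-q)a,\ qb\}.$$
Cut $[0,\Theta)$ at the multiples of $a$ and of $b$. This gives at most $T$ pieces. Each piece $[u,u')$ lies in $[(j-1)a,ja)\cap[(l-1)b,lb)$ for some $1\le j\le k-1-q$ and $1\le l\le q$. For this piece, $X_j$ receives a new digit in the slot
$$\big(e^{(j-1)a-u'},\ e^{(j-1)a-u}\big)\subset(\varepsilon,1).$$
The same digit is stored in the slot
$$\big(\varepsilon e^{(l-1)b-u'},\ \varepsilon e^{(l-1)b-u}\big)\subset(r_{m+1},\varepsilon)$$
of every $X_t$ with $j<t\le k-l$ and $t\equiv k-l\pmod q$. The first such state copies it from $X_j$, and each later one copies it from $X_{t-q}$.

These copies reach back at most $q$ steps and have $\theta\le1$, so they are admissible. Each time $t$ belongs to only one $l$, so the slots of each register are disjoint. All digits created before time $k$ are now stored in $X_{P(k)}$, in slots above $r_{m+1}$.

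2. *Time $k$.* The state $X_k$ receives new digits in the slot $(\varepsilon,1)$ and in the slots $(\varepsilon\Lambda^{-i},\varepsilon\Lambda^{1-i})$, $i=1,\dots,m$. Call the list of all digits created so far, in all coordinates, the *address*. It is uniform on a finite set $\mathcal A$. Each coordinate has at most $2T$ digits, and the product of their ratios $w/v$ is $N_k(\varepsilon)^{1/d}$. Therefore
$$|\mathcal A|\ge4^{-2Td}N(\varepsilon).$$

Given a table $\tau\colon\mathcal A\to\{0,1\}$, every coordinate of $X_k$ also stores the bit $\tau(\text{address})$ in the slot $(0,r_m)$. This slot is disjoint from the others. Indeed, $r_j=\omega(r_{j+1})\ge\Lambda r_{j+1}$ implies $r_j\le\varepsilon\Lambda^{-j}$ for all $j$.

For fixed new digits, the bit is a function of $X_{P(k)}$. By Lemma 8, distinct attainable values $x,x'$ of $X_{P(k)}$ satisfy $|x-x'|\ge r_{m+1}/2$. So the content of the bit changes by at most
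$$r_m/2\le\omega(r_{m+1}/2)\le\omega(|x-x'|).$$

3. *Times after $k$.* For $j=1,\dots,m$, the state $X_{k+j}$ stores the digits numbered $i=j,\dots,m$ from Step 2 in the slots $(\varepsilon\Lambda^{j-i},\varepsilon\Lambda^{j-i+1})$. It stores the bit in $(0,r_{m-j})$. These slots are disjoint and lie in $(0,1)$, because $r_{m-j}\le\varepsilon\Lambda^{j-m}$ and $\varepsilon\Lambda\le1$.

Everything is copied from $X_{k+j-1}$. The digit copies have $\theta=\Lambda$ and $w\le\varepsilon$, so $\theta w\le\omega(w)$. The bit copy has $\theta w=r_{m-j}=\omega(w)$. Hence all copies are admissible.

4. *Regularity.* We have written $X_t=\varphi_t(X_{P(t)},\eta_t)$, where $\eta_t$ collects the new digits. A register has at most $2T+1$ slots. By Lemma 8 and Step 2, each $\varphi_t(\cdot,\eta)$ has modulus $6T\omega$ on the finite set of attainable arguments.

Now replace $X_t$ by $(6T)^{-t}X_t$. Since $\omega(\kappa r)\le\kappa\omega(r)$ for $\kappa\ge1$, the rescaled maps have modulus $(6T)^{-t}\cdot6T\cdot(6T)^{t-1}\omega=\omega$. Extend each coordinate by McShane's (1934) formula $x\mapsto\min_{x'}\big(\varphi(x')+\omega(|x-x'|)\big)$ and clip it to $[0,1]$. This preserves the modulus. Coupling two conditional laws through the same $\eta_t$ shows that the resulting law $\mu_\tau$ belongs to $\mathcal M(\omega)$.

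5. *Separation.* A trajectory is determined by its address and its bit, through a map that does not depend on $\tau$. Every digit appears at some time in a slot with $v\ge\varepsilon$, and at time $T$ the bit has content $0$ or $\varepsilon/2$. By Lemma 8, distinct pairs of address and bit give rescaled trajectories at distance at least $\sigma=(6T)^{-T}\varepsilon/4$. Consequently,
$$W(\mu_\tau,\mu_{\tau'})\ge\sigma\,\frac{|\{\tau\ne\tau'\}|}{|\mathcal A|}.$$

Let $n\le|\mathcal A|/2$. Draw $\tau$ uniformly, and then draw the data from $\mu_\tau$. Let $\tau'$ agree with $\tau$ on the observed addresses and differ from it on all others. The pairs $(\text{data},\tau)$ and $(\text{data},\tau')$ have the same law. For any estimator, the triangle inequality gives
$$2\,\mathbb E\,W(\hat\mu,\mu_\tau)\ge\mathbb E\,W(\mu_\tau,\mu_{\tau'})\ge\sigma/2.$$
So $R_n\ge\sigma/4$ whenever $n\le\frac12\,4^{-2Td}N(\varepsilon)$. $\square$

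### A.5 Proofs of Corollary 3 and Theorem 4

**Proof of Corollary 3.** If $\omega(r)=r^{1-o(1)}$, then $\Lambda=\varepsilon^{-o(1)}$ and $r_j=\varepsilon^{1+o(1)}$ for each fixed $j$. Hence $N(\varepsilon)\le\varepsilon^{-d(q+1)-o(1)}$. By Theorem 2(ii), the upper limit is at most $d(q+1)+1$ for every $T$.

Otherwise, since $\omega(r)\ge r$ and $\omega(2r)\le2\omega(r)$, there is $\gamma\in(0,1]$ with $\Lambda\ge\varepsilon^{-\gamma}$ along a sequence of dyadic $\varepsilon\to0$. Along this sequence, $N_1(\varepsilon)\ge\varepsilon^{-d\gamma T}$. By Theorem 2(i), the upper limit is at least $d\gamma T$. $\square$

**Proof of Theorem 4.** 1. We have $\Lambda\asymp\varepsilon^{\alpha-1}$ and $r_j\asymp\varepsilon^{\alpha^{-j}}$. Thus $N_{T-m}(\varepsilon)\asymp\varepsilon^{-D_m}$, and (i) and (ii) follow from Theorem 2.

2. For $m\ge m_*$, we have $D_m=d(T-\alpha m)$, which decreases in $m$. For $m<m_*$, we have
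$$D_m=d\big(1+(1-\alpha)m+q\alpha^{-(m+1)}\big),$$
which increases in $m$ and is at most $d(T-\alpha m)$. This gives the two bounds on $D$.

The integer $\lceil\log_{1/\alpha}(T/q)\rceil-1$ satisfies the inequality defining $m_*$, so $m_*<\log_{1/\alpha}(T/q)$. Together with $q\alpha^{-(m_*+1)}\ge T-1-m_*$, this gives $m_*=\log_{1/\alpha}T+O(1)$.

3. For (iii), use (9) with $k_0=T-m_*$ and a dyadic $\varepsilon\asymp n^{-1/D}$. Let $k>k_0$ and $m=T-k$, and put $E=D-dq\alpha^{-(m+1)}$. Since $m\le m_*-1$ and $D\ge D_{m_*-1}$,
$$E\ge d\big(1+(1-\alpha)(m_*-1)\big).$$
The right-hand side exceeds $d+1$ by assumption, and it is at least $d(1+(1-\alpha)m)$. So Proposition 5(ii) gives
$$\Gamma_{k,1}(n_I)\le Cn_I^{-1/E}\le C\varepsilon\big(1+(\varepsilon^{-E}/n_I)^{1/2}\big).$$
As $r_{m+1}^{-dq}\asymp\varepsilon^{E-D}$, inequality (10) shows that the $k$-th summand of (9) is at most $C\varepsilon$.

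Finally, $D>d+1$ and $D\ge D_{m_*}=d(k_0+(1-\alpha)m_*)$. Hence Proposition 5(ii) also gives $\Gamma_{k_0,k_0}(n)\le Cn^{-1/D}$. $\square$

## B Supplement to Section 4

**Proof of Corollary 6.** 1. Place a first-order chain on a longest path and set all other nodes to zero. Theorem 4(i) gives $R_n(G)\ge cn^{-1/D(H)}$.

Next, take the construction of Appendix A.4 with $k=T=\Delta+1$ and $q=\Delta$. Its first $\Delta$ states are independent, so it can be placed on a node with $\Delta$ parents together with these parents. Here $N_k(\varepsilon)=\varepsilon^{-d(\Delta+1)}$, which gives $R_n(G)\ge cn^{-1/(d(\Delta+1))}$.

2. For dyadic $\delta\le\frac12$, the probability measures on $\mathcal X$ have a $C\delta$-net in $W$ of log-cardinality at most $C\delta^{-d}\log(1/\delta)$. It is obtained by rounding locations to a grid of mesh $\delta$ and weights to multiples of $\delta^{d+1}$. Let $\mathcal N$ consist of all networks whose kernels take values in this net and are constant on parent cubes of side $\delta$. Then
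$$\log|\mathcal N|\le C\delta^{-d(\Delta+1)}\log(1/\delta).$$

Given $\mu$, choose $\nu^*\in\mathcal N$ by approximating each kernel at the cube centers. Couple $\mu$ and $\nu^*$ optimally node by node in topological order. By Jensen's inequality, the expected errors $e_t$ at the nodes satisfy
$$e_t\le C\delta+L\Big(\delta+\sum_{j\in P(t)}e_j\Big)^\alpha,$$
and $e_t\le C\delta$ at the roots. Induction on the depth gives $W(\mu,\nu^*)\le C\delta^{\alpha^{H-1}}$.

3. We select from $\mathcal N$ by the minimum distance method of Yatracos (1985). Choose one optimal dual function vanishing at $0$ for each pair in $\mathcal N$. Let $\|\cdot\|_*$ be the largest absolute integral over these functions. Let $\bar\mu$ be the empirical measure, and let $\hat\nu\in\mathcal N$ minimize $\|\nu-\bar\mu\|_*$. Then
$$W(\hat\nu,\nu^*)\le\|\hat\nu-\nu^*\|_*\le2\|\nu^*-\bar\mu\|_*\le2W(\nu^*,\mu)+2\|\mu-\bar\mu\|_* .$$
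Hoeffding's maximal inequality gives $\mathbb E\|\mu-\bar\mu\|_*\le C\sqrt{\log|\mathcal N|/n}$. Choosing $\delta^{\alpha^{H-1}}\asymp n^{-1/D_+}$ proves the upper bound.

The last assertion of the corollary follows because $D(H)\to\infty$ as $H\to\infty$. $\square$
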